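# Invariantly admissible policy iteration with expanding regions for problems with a Lipschitz optimal feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariantly admissible policy iteration (PI) keeps the state inside the domain of computation by shrinking that domain. Its convergence theorem applies only on the intersection of the domains, and it assumes a continuous PI operator and a differentiable limit. We show that the intersection can be a single point, even for a scalar linear system with a smooth, degenerate state cost. We then propose a variant in which the improved policy is clipped and extended by Lipschitz envelopes.

Suppose that the data are locally Lipschitz and $\mathcal C^3$ near the origin, with a stabilizable linearization and a nondegenerate state cost. Then the new regions are compact, invariant and increasing, and the value functions decrease. Suppose also that the Hamilton–Jacobi–Bellman equation has a positive definite $\mathcal C^1$ solution with a locally Lipschitz feedback. Then, for suitable parameters, the regions exhaust the region of attraction of the optimal closed loop, and the values and policies converge locally uniformly there. No hypothesis on the iterates or their limit is needed. For any compact subset of that region and all sufficiently small $\varepsilon$, parameters depending on $\varepsilon$ alone give relative cost error $\varepsilon$ after $O(\log(1/\varepsilon))$ iterations.

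## 1. Introduction

Optimal feedback laws for nonlinear systems are obtained from the Hamilton–Jacobi–Bellman (HJB) equation, which can rarely be solved in closed form. Policy iteration (PI) replaces it by a sequence of linear equations [1, 2, 3]. Each step computes the cost of the current policy and then minimizes the Hamiltonian formed with that cost.

On a bounded domain, the improved policy may drive the state out of the set on which it is known. Lee, Park and Choi [4] addressed this with their invariantly admissible PI, in which the next region is a sublevel set of the current value function inside the current region. They proved that the regions are invariant and the values decrease [4, Theorem 3]. They also proved uniform convergence to the optimal value on the intersection $\hat\Omega$ of the regions [4, Theorem 5].

This convergence theorem has two limitations. First, it assumes that the iterates and their limit are $\mathcal C^1$ value functions and that the PI operator is continuous. Second, it gives no lower bound on $\hat\Omega$. An occasional enlargement of the region is suggested in [4, Remark 4], without a convergence result.

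Later work has treated parts of this problem. Kundu and Kunisch [5, Proposition 2] identify the limit when it is $\mathcal C^1$ and the gradients of the iterates are equicontinuous, and they note the difficulty of checking these conditions. Ehring, Azmi and Haasdonk [6] prove that smooth data and a smooth, exponentially stabilizing initial policy give smooth iterates. They study convergence on bounded domains and on $\mathbb R^n$, and on bounded domains they also pass to a subset at every step. The viscosity analyses in [7, 8] work on fixed domains, in [8] after a semi-discretization.

Growing regions are known in other settings. Feasible PI [9] expands the feasible region of a finite discounted Markov decision process. The patchy method [10, 11] continues Taylor expansions of a sufficiently smooth optimal cost outward from the origin.

This paper modifies the improvement step and the region update of [4] so that both limitations disappear. The results are as follows.

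1. For locally Lipschitz data that are $\mathcal C^3$ and nondegenerate at the origin (Assumption 1), the method is well defined, its invariant regions increase, and its values decrease (Theorem 1).
2. If the HJB equation also has a positive definite $\mathcal C^1$ solution with a locally Lipschitz feedback $\mu^*$ (Assumption 2), then suitable parameters give convergence on the whole region of attraction of $\mu^*$. Error bounds hold on its compact subsets (Theorems 2 and 3). No method whose trajectories stay in a compact subset of the domain can converge to this solution at any other state (Proposition 2).
3. With the shrinking update, every decrease of the value is paid for by a decrease of the level (Proposition 1). For a smooth degenerate cost, this can leave $\hat\Omega=\{0\}$ (Proposition 3).

Assumption 2 is close to Assumptions 1 and 3 of [4]. The conditions at the origin and the Lipschitz continuity of the state cost are additional. Policy evaluation is exact, as in [4], and the convergence theorems concern the modified method, started on a small region.

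Several ingredients are classical. The envelopes are McShane's extension formulas [12], and the damping step resembles conservative PI [13]. Outward continuation is the idea of [10], the regions are sublevel sets of Zubov-type integrals, and the exponential weight is the usual device for Volterra inequalities. The main point is that one median operation preserves policy improvement, prevents the loss of a derivative, and extends the policy beyond the current region.

## 2. Notations and mathematical terminology

We write $|\cdot|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\operatorname{med}(a,b,c)$ for the middle one of three real numbers. A trajectory starting at $x$ is denoted by $x_t$.

We use the metric $d(x,y)=\big|\,|x|x-|y|y\,\big|$ on $\mathbb R^n$. The identity
$$d(x,y)^2=(|x|-|y|)^2(|x|^2+|x||y|+|y|^2)+|x||y||x-y|^2$$
gives
$$\tfrac12(|x|+|y|)|x-y|\le d(x,y)\le(|x|+|y|)|x-y|.\tag{1}$$
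The Lipschitz constant of a function $w$ on a set $X$ with respect to $d$ is denoted by $[w]_X$. For vector-valued $w$ it is the maximum over the components.

By (1), if $X$ is a compact neighborhood of the origin, then $[w]_X$ is finite in each of these cases:

- $w$ is Lipschitz on $X$ and $\mathcal C^2$ near the origin, with zero derivative at the origin;
- $w$ is a product of two Lipschitz functions that vanish at the origin.

## 3. Preliminaries: the control problem and Lipschitz policies

Let $\mathcal D\subseteq\mathbb R^n$ be an open neighborhood of the origin. We consider
$$\dot x=f(x)+g(x)u,\qquad J=\int_0^\infty r(x_t,u_t)\,dt,\qquad r(x,u)=Q(x)+|u|^2,\tag{2}$$
where $u\in\mathbb R^m$, $f(0)=0$, and $Q$ is positive definite on $\mathcal D$. A weight $u^TRu$ with $R\succ0$ reduces to (2) by a linear change of input.

A *policy* is a locally Lipschitz map $\mu:\mathcal D\to\mathbb R^m$ with $\mu(0)=0$. Its *region of attraction* $R_A(\mu)$ consists of the states whose closed-loop trajectory stays in $\mathcal D$ and tends to the origin. Its *value* $V^\mu$ is the cost $J$ on $R_A(\mu)$ and $+\infty$ elsewhere. Following [4], $\mu$ is *invariantly admissible* on $\Omega$, written $\mu\in\mathcal A_{\mathcal I}(\Omega)$, if the origin is stable, $\Omega$ is forward invariant, and $V^\mu<\infty$ on $\Omega$.

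**Assumption 1.** The functions $f,g,Q$ are locally Lipschitz on $\mathcal D$ and $\mathcal C^3$ near the origin. The pair $(A,B)=(Df(0),g(0))$ is stabilizable, and $Q_0=\frac12\nabla^2Q(0)\succ0$.

Let $P\succ0$ solve $A^TP+PA-PBB^TP+Q_0=0$. Put $K=-B^TP$ and $A_K=A+BK$, so that $A_K^TP+PA_K\prec0$.

**Assumption 2.** The HJB equation
$$Q+\nabla V^Tf-\tfrac14|g^T\nabla V|^2=0$$
has a positive definite solution $V^*\in\mathcal C^1(\mathcal D)$, and $\mu^*=-\frac12g^T\nabla V^*$ is locally Lipschitz.

Thus $\mathcal D$ plays the role of the set $\Omega^*$ in [4]. Completing the square gives
$$r(x,u)+\nabla V^{*}(x)^T(f(x)+g(x)u)=|u-\mu^*(x)|^2.\tag{3}$$
Hence a control that steers $x$ to the origin within $\mathcal D$ has cost
$$J=V^*(x)+\int_0^\infty|u_t-\mu^*(x_t)|^2\,dt.\tag{4}$$
In particular, $V^\mu\ge V^*$ for every policy, and $V^{\mu^*}=V^*$ on $R_A(\mu^*)$.

**Definition 1.** $\mathcal P_L(X)$ is the set of policies $\mu$ with $[\mu-Kx]_X\le L$. We write $\mathcal P_L=\mathcal P_L(\mathcal D)$.

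These classes are convex and contain the linear policy $Kx$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $X\subset\mathcal D$ be compact. Then $\mu^*\in\mathcal P_L(X)$ for some $L$, and $V^*\ge k|x|^2$ on $X$ for some $k>0$.*

*Proof.* We use the following standard consequence of the stable manifold theorem [14, 15]. If the data are $\mathcal C^3$ and the Riccati equation has the stabilizing solution $P$, then near the origin the HJB equation has a $\mathcal C^3$ solution $V^\circ=x^TPx+O(|x|^3)$.

Each of $V^\circ$ and $V^*$ is a strict Lyapunov function for its own feedback. Near the origin, each is therefore the cost of its own feedback and, by (4), a lower bound for the cost of the other. So $V^*=V^\circ$ there. Consequently $\mu^*-Kx$ is $\mathcal C^2$ near the origin with zero derivative at the origin, and both claims follow. ∎

The value functions below are only Lipschitz, so we need a chain rule for them.

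**Lemma 2.** *Let $w$ be locally Lipschitz on an open set $U$, let $F$ and $b$ be continuous on $U$, and suppose that $\nabla w^TF\le b$ almost everywhere. Then $w(x_t)-w(x_0)\le\int_0^tb(x_\xi)\,d\xi$ along every solution of $\dot x=F(x)$ in $U$.*

*Proof.* By local uniform continuity of $F$ and $b$, the mollifications $w_\epsilon$ satisfy $\nabla w_\epsilon^TF\le b+o(1)$ uniformly on compact subsets of $U$. Integrate and let $\epsilon\to0$. ∎

Compact sublevel sets of $V^\mu$ need not fill $R_A(\mu)$, since they may reach $\partial\mathcal D$ first. We therefore define the regions by a second function. Fix $\psi\in\mathcal C^2(\mathcal D)$ that is nonnegative, vanishes near the origin, and has compact sublevel sets $X_c=\{\psi\le c\}$. Such a function exists for every open $\mathcal D$. Put
$$\rho=|\nabla\psi^Tf|+\tfrac14|g^T\nabla\psi|^2,\qquad W^\mu(x)=V^\mu(x)+\int_0^\infty\rho(x_t)\,dt,$$
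with $W^\mu=+\infty$ outside $R_A(\mu)$. Since $|\dot\psi|\le\rho+|u|^2$, we have $\psi\le W^\mu$. Thus
$$\{W^\mu\le c\}\subseteq X_c\quad\text{for every policy }\mu.\tag{5}$$
The cost being minimized remains (2).

**Lemma 3.** *Let Assumption 1 hold and let $c>0$. There are $\alpha,C>0$ such that the following holds for all $L\ge1$ and $\mu\in\mathcal P_L(X_c)$.*

*(a) If two trajectories of $\mu$ stay in $X_c$ and each satisfies $\int_0^\infty Q\,dt\le c$, then*
$$|x_t-y_t|\le e^{CL^2}e^{-\alpha t}|x_0-y_0|.$$

*(b) $W^\mu$ is upper semicontinuous, and finite on $R_A(\mu)$. The set $\Omega=\{W^\mu\le c\}$ is compact and is the closure of the open set $\{W^\mu<c\}$. Moreover, $\mu\in\mathcal A_{\mathcal I}(\Omega)$ and*
$$[V^\mu]_\Omega\le e^{CL^2},\qquad[W^\mu]_\Omega\le e^{CL^2}.$$

*Proof.* Here $C$ denotes constants independent of $L$ and $\mu$.

(a) Write $f+g\mu=A_Kx+N(x)$, where
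$$N=(f-Ax)+(g-B)\mu+B(\mu-Kx).$$
The policy $\mu$ has Euclidean Lipschitz constant at most $CL$ on $X_c$, so $[N]_{X_c}\le CL$. For $v=(x_t-y_t)^TP(x_t-y_t)$ and a suitable $\alpha>0$, (1) and Young's inequality give
$$\dot v\le\big(-4\alpha+CL(|x_t|+|y_t|)\big)v\le\big(-2\alpha+CL^2(|x_t|^2+|y_t|^2)\big)v.$$
Since $|x|^2\le CQ(x)$ on $X_c$, Gronwall's inequality proves (a).

(b) The origin is exponentially stable because $N=O(|x|^2)$. Hence $W^\mu=O(|x|^2)$ near the origin. Together with continuous dependence on the initial state, this gives finiteness on $R_A(\mu)$ and upper semicontinuity. Since $W^\mu$ decreases strictly along nonzero trajectories, $\Omega$ is invariant and $\{W^\mu<c\}$ is dense in it.

By (5), part (a) applies to all trajectories starting in $\Omega$, including the zero trajectory. If a sequence of initial states in $\Omega$ converges, their trajectories thus converge uniformly to a trajectory in $X_c$ that tends to zero. By Fatou's lemma its initial state lies in $\Omega$. So $\Omega$ is compact.

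Finally, (a) and (1) give $d(x_t,y_t)\le2e^{2CL^2}e^{-2\alpha t}d(x_0,y_0)$. Also $[r(\cdot,\mu)]_{X_c}+[\rho]_{X_c}\le CL^2$. Integrating in $t$ and enlarging $C$ gives the last two bounds. ∎

## 4. Policy iteration with expanding region update

We first examine the update of [4]. There, $\Omega_i$ is a compact neighborhood of the origin, $V_i\in\mathcal C^1(\Omega_i)$ is the value of $\mu_i$, and
$$\mu_{i+1}=-\tfrac12g^T\nabla V_i,\qquad\Omega_{i+1}=\{x\in\Omega_i:V_i(x)\le c_i\},\qquad0<c_i\le\min_{\partial\Omega_i}V_i.\tag{6}$$

**Proposition 1.** *In the setting of [4, Theorem 3], the update (6) satisfies*
$$\max_{\Omega_{i+1}}(V_i-V_{i+1})\le c_i-c_{i+1},$$
*with equality if $c_{i+1}$ is the largest permitted level. In particular, $V_i$ converges uniformly on $\hat\Omega=\bigcap_i\Omega_i$ to a continuous function.*

*Proof.* Along trajectories of $\mu_{i+1}$ in $\Omega_{i+1}$, the Lyapunov equations give $\dot V_i\le-Q$ and $\dot V_i-\dot V_{i+1}=-|\mu_{i+1}-\mu_i|^2$. By the first relation, a backward trajectory from a nonzero point reaches $\partial\Omega_{i+1}$ in finite time. By the second, $V_i-V_{i+1}$ therefore attains its maximum on that boundary. Since $V_i=c_i$ there, the maximum is $c_i-\min_{\partial\Omega_{i+1}}V_{i+1}$. The differences $V_i-V_{i+1}$ are nonnegative by [4, Theorem 3], and their bounds sum to at most $c_0$. ∎

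So the level must drop whenever the value improves anywhere in the region. Section 5 shows that these losses can consume the whole region. The method below avoids them by extending the improved policy to all of $\mathcal D$. It uses the same letters $\mu_i,V_i,\Omega_i,c_i$ for its own iterates.

**Algorithm (expanding invariantly admissible PI).**

**Step 1: Initialization.** Choose $1\le L_0\le L_1\le\cdots$, positive numbers $\sigma_0,\sigma_1,\dots$, and $\mu_0\in\mathcal P_{L_0}$, for instance $\mu_0=Kx$. Set $\Omega_{-1}=\{0\}$ and $i=0$.

**Step 2: Policy evaluation and region update.** Let $V_i=V^{\mu_i}$, $W_i=W^{\mu_i}$, and
$$c_i=\max\Big\{\sigma_i^2,\ \max_{\Omega_{i-1}}W_i\Big\},\qquad\Omega_i=\{W_i\le c_i\}.\tag{7}$$
Let $E_i$ be the set of points of $U_i=\{W_i<c_i\}$ at which $V_i$ and $W_i$ are differentiable.

**Step 3: Policy improvement and extension.** On $E_i$, let $\mu_i^+=-\frac12g^T\nabla V_i$. For $x\in\mathcal D$ define, component by component,
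$$\begin{aligned}
\ell_i(x)&=Kx+\inf_{y\in E_i}\{\mu_i^+(y)-Ky+L_id(x,y)\},\\
h_i(x)&=Kx+\sup_{y\in E_i}\{\mu_i^+(y)-Ky-L_id(x,y)\},\\
\tilde\mu_i(x)&=\operatorname{med}\big(\mu_i(x),\ell_i(x),h_i(x)\big).
\end{aligned}\tag{8}$$

**Step 4: Invariance safeguard.** Set $\mu_{i+1}=\mu_i+\tau_i(\tilde\mu_i-\mu_i)$, where $\tau_i$ is the largest number in $[0,1]$ such that
$$\nabla W_i^T(f+g\mu_{i+1})\le-Q/2\quad\text{on }E_i.\tag{9}$$
Increase $i$ by one and return to Step 2.

**Remark 1.** If $[\mu_i^+-Kx]_{E_i}\le L_i$, then $\ell_i=h_i=\mu_i^+$ on $E_i$. In that case Step 3 is the classical improvement followed by an extension.

### 4.1. Invariant admissibility and monotonicity

The first theorem needs neither Assumption 2 nor any tuning.

**Theorem 1.** *Under Assumption 1, the algorithm is well defined for every choice in Step 1, and for all $i\ge0$:*

1. *$\mu_{i+1}\in\mathcal P_{L_i}$;*
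2. *$\Omega_i$ is a compact neighborhood of the origin, and $\Omega_i\subseteq\Omega_{i+1}\subset\mathcal D$;*
3. *$\mu_i,\mu_{i+1}\in\mathcal A_{\mathcal I}(\Omega_i)$;*
4. *$V_{i+1}\le V_i$ on $\Omega_i$.*

*Proof.* Suppose that $\mu_i\in\mathcal P_{L_i}$ and $c_i<\infty$, which is true for $i=0$. By Lemma 3, $\Omega_i$ is a compact neighborhood of the origin and $\mu_i\in\mathcal A_{\mathcal I}(\Omega_i)$. By the same lemma and Rademacher's theorem, $E_i$ has full measure in $U_i$ and $\mu_i^+$ is bounded. Also $0\in E_i$ and $\mu_i^+(0)=0$, since $V_i$ and $W_i$ are $O(|x|^2)$.

Differentiating along trajectories gives, on $E_i$,
$$\nabla V_i^T(f+g\mu_i)=-r(\cdot,\mu_i),\qquad\nabla W_i^T(f+g\mu_i)=-r(\cdot,\mu_i)-\rho.\tag{10}$$
So the numbers $\tau_i$ satisfying (9) form a closed set containing $0$, and Step 4 is well defined.

The envelopes in (8) are finite. Infima, suprema and medians preserve a common Lipschitz bound, so $[\tilde\mu_i-Kx]_{\mathcal D}\le L_i$. For $x\in E_i$, taking $y=x$ shows that $\ell_i(x)\le\mu_i^+(x)\le h_i(x)$. Each component of $\tilde\mu_i(x)$ is therefore the projection of that component of $\mu_i(x)$ onto an interval containing that component of $\mu_i^+(x)$. Hence
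$$|\mu_{i+1}-\mu_i^+|\le|\mu_i-\mu_i^+|\quad\text{on }E_i.$$
In particular $\mu_{i+1}(0)=0$, which completes the proof of part 1. Completing the square in (10), we obtain on $E_i$
$$r(\cdot,\mu_{i+1})+\nabla V_i^T(f+g\mu_{i+1})=|\mu_{i+1}-\mu_i^+|^2-|\mu_i-\mu_i^+|^2\le0.\tag{11}$$

Let $x_t$ be the trajectory of $\mu_{i+1}$ from $x\in U_i$. By (9) and Lemma 2, it stays in the compact set $\{W_i\le W_i(x)\}\subset U_i$. By (11) and Lemma 2, its cost is at most $V_i(x)\le c_i$. Lemma 3(a) then shows that it tends to zero.

Every point $x\in\Omega_i$ is a limit of points of $U_i$, and their trajectories converge uniformly by Lemma 3(a). So the trajectory from $x$ stays in $\Omega_i$ and tends to zero. By Fatou's lemma its cost is at most $V_i(x)$. This proves parts 3 and 4.

Finally, $W_{i+1}$ is finite and upper semicontinuous on the compact set $\Omega_i$. Thus $c_{i+1}<\infty$, and (7) gives $\Omega_i\subseteq\Omega_{i+1}$. ∎

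### 4.2. Convergence analysis

Assumptions 1 and 2 are in force for the rest of Section 4. Put
$$W^*=W^{\mu^*},\qquad s=\sqrt{W^*},\qquad S(\sigma)=\{s\le\sigma\}.$$
By Lemmas 1 and 3, the sets $S(\sigma)$ are compact subsets of $R_A(\mu^*)$, and every compact subset of $R_A(\mu^*)$ lies in one of them.

Fix $\bar\sigma>0$, let $c=(\bar\sigma+1)^2$, and choose $L^*=L^*(\bar\sigma)\ge1$ with $\mu^*\in\mathcal P_{L^*}(X_c)$. The next lemma bounds the new policy error by an integral of the old error over lower levels of $s$, plus an extension error near the edge of the region.

**Lemma 4.** *There is $C_*>0$, depending only on the problem, $\psi$, $\bar\sigma$ and $L^*$, such that the following holds for every $L\ge L^*+1$ with $M=e^{C_*L^2}$.*

*(a) For $x\in S(\bar\sigma)$ and $\sigma'\ge0$ there is $y\in S(\sigma')$ with $s(y)\le s(x)$ and*
$$2\sqrt m\,L\,d(x,y)\le M\,s(x)\,(s(x)-\sigma')_+.$$

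*For the remaining parts, let $L_i=L$ and $0<\sigma\le\bar\sigma$. Let $\omega\ge0$ be continuous and nondecreasing on $[0,\infty)$ with $\omega(\sigma)\le1/M$. Put $I(\xi)=\int_0^\xi\omega$, and suppose that*
$$|\mu_i-\mu^*|\le s\,\omega(s)\quad\text{on }S(\sigma).$$

*(b) On $S(\sigma)$ we have $|\sqrt{W_i}-s|\le MI(s)$ and $0\le V_i-V^*\le M\omega(s)^2V^*$.*

*(c) If $S(\sigma')\subseteq\Omega_i\subseteq S(\sigma)$ for some $\sigma'\ge0$, then*
$$|\tilde\mu_i-\mu^*|\le Ms\big(I(s)+(s-\sigma')_+\big)\quad\text{on }S(\bar\sigma).$$

*(d) If $\Omega_i\subseteq S(\sigma)$ and $|\tilde\mu_i-\mu_i|\le s/M$ on $\Omega_i$, then $\tau_i=1$.*

*Proof.* We write $C$ and $\beta$ for positive constants independent of $L,\mu_i,\sigma,\omega$, and $C_L$ for constants of the form $e^{CL^2}$. The proof requires $M$ to exceed finitely many such constants, and this determines $C_*$.

By Lemmas 1 and 3, the functions $Q,V^*,W^*$ are comparable to $|x|^2$ on $S(\bar\sigma+1)$. On $\{s<\bar\sigma+1\}$ we also have $|\mu^*|\le Cs$ and, almost everywhere, $|\nabla W^*|\le Cs$.

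(a) Take $y=x$ if $s(x)\le\sigma'$, and $y=0$ if $\sigma'=0$. Otherwise, follow the trajectory of $\mu^*$ to the point $y$ with $s(y)=\sigma'$. Along it,
$$\Big|\frac{d}{dt}(|x_t|x_t)\Big|\le2|x_t||\dot x_t|\le CQ(x_t)\le-C\dot W^*.$$
Hence $d(x,y)\le C(s(x)^2-\sigma'^2)\le2Cs(x)(s(x)-\sigma')$.

(b) Put $\eta=\mu_i-\mu^*$. The Lyapunov equation for $W^*$ gives, almost everywhere on $\{s<\bar\sigma+1\}$,
$$\big|\nabla W^{*T}(f+g\mu_i)+r(\cdot,\mu_i)+\rho\big|=\big|\nabla W^{*T}g\eta+|\mu_i|^2-|\mu^*|^2\big|\le C(s+|\eta|)|\eta|.\tag{12}$$
For large $M$, the right side is at most $Q/2$ on $S(\sigma)$. By continuity it is less than $Q$ near $\{s=\sigma\}$. Lemma 2 shows that $S(\sigma)$ is invariant under $\mu_i$, with $\dot W^*\le-Q/2$ there. Therefore
$$s(x_t)\le e^{-\beta t}s(x)\quad\text{for }x\in S(\sigma).\tag{13}$$
On $S(\bar\sigma)$ define
$$\Gamma(x)=\int_0^{\min\{s(x),\sigma\}}\xi\,\omega(\xi)\,d\xi\le s(x)I(s(x)).$$
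For $x\in S(\sigma)$, the substitution $\xi=e^{-\beta t}s(x)$ gives
$$\int_0^\infty\big(e^{-\beta t}s(x)\big)^2\,\omega\big(e^{-\beta t}s(x)\big)\,dt=\Gamma(x)/\beta.\tag{14}$$
Integrate (12) along the trajectory, applying Lemma 2 to $\pm W^*$. Since $|\eta|\le s$, (13) and (14) yield $|W_i-W^*|\le C\Gamma$. Thus $|\sqrt{W_i}-s|\le CI(s)$. Similarly, (4) and (13) give
$$V_i-V^*=\int_0^\infty|\eta(x_t)|^2dt\le\frac{\omega(s)^2s^2}{2\beta}\le C\omega(s)^2V^*.$$
This proves (b). We also obtain $\sqrt{W_i}\le\bar\sigma+C\bar\sigma/M\le\bar\sigma+1$ on $S(\sigma)$. So Lemma 3, at the fixed level $c$, applies to the trajectories of $\mu_i$ starting in $S(\sigma)$.

(c) Let $e=V_i-V^*$ and $x,y\in U_i$. Since $[\eta]_{X_c}\le2L$, (1) and Lemma 3(a) give
$$|\eta(x_t)-\eta(y_t)|\le C_L\big(s(x_t)+s(y_t)\big)|x-y|.$$
Using (13), and (14) at whichever of $x,y$ has the larger $s$, we find
$$|e(x)-e(y)|\le\int_0^\infty\big(|\eta(x_t)|+|\eta(y_t)|\big)|\eta(x_t)-\eta(y_t)|\,dt\le C_L\max\{\Gamma(x),\Gamma(y)\}\,|x-y|.$$
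On $E_i$ we have $\mu_i^+-\mu^*=-\frac12g^T\nabla e$. Hence
$$|\mu_i^+-\mu^*|\le w:=C_L\Gamma\quad\text{on }E_i.$$
Moreover, $|\Gamma(x)-\Gamma(y)|\le\frac12\omega(\sigma)|W^*(x)-W^*(y)|\le Cd(x,y)/M$ on $S(\bar\sigma)$. So $[w]_{S(\bar\sigma)}\le1$ for large $M$.

Fix a component, and denote that component of $\mu_i^+-Kx$ and of $\mu^*-Kx$ by $\nu^+$ and $\nu^*$. For $x\in S(\bar\sigma)$ and $y\in E_i$,
$$|\nu^+(y)-\nu^*(x)|\le w(y)+L^*d(x,y)\le w(x)+Ld(x,y).$$
It follows that
$$-w(x)\le\nu^+(y)+Ld(x,y)-\nu^*(x)\le w(x)+2Ld(x,y).$$
Take the infimum over $y$, and argue symmetrically for $h_i$. In this component, both $\ell_i(x)$ and $h_i(x)$ are within
$$w(x)+2L\inf_{y\in E_i}d(x,y)$$
of $\mu^*(x)$. So is $\tilde\mu_i(x)$, which lies between them. Since $E_i$ is dense in $\Omega_i\supseteq S(\sigma')$, part (a) proves (c).

(d) Lemma 3(b) gives $|\nabla W_i|\le C_Ls$ on $E_i$. By (10),
$$\nabla W_i^T(f+g\tilde\mu_i)\le-Q+C_Ls^2/M\le-Q/2$$
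for large $M$. ∎

We now show that the iteration corrects the extension errors as fast as the growing region creates them.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Fix $\bar\sigma>0$, $\theta\in(0,1]$ and $L\ge L^*(\bar\sigma)+1$, and let $M$ be as in Lemma 4. Run the algorithm with $L_i=L$ and with increments $\delta_i=\sigma_{i+1}-\sigma_i>0$ satisfying*
$$\theta\delta_i\le\delta_{i+1}\le\delta_i\le\frac{\theta}{112M^2}.\tag{15}$$
*Put*
$$\lambda=\frac1{4\delta_0},\qquad\omega_i(\xi)=\frac{7M}{\theta}\,\delta_i\,e^{\lambda(\xi-\sigma_i)}.$$
*Suppose that $\sigma_0=\delta_0$ or, more generally, that*
$$\sigma_0\ge\delta_0\quad\text{and}\quad|\mu_0-\mu^*|\le\delta_0e^{-\lambda\sigma_0}s\ \text{ on }S(\sigma_0-\delta_0).\tag{16}$$
*Then, for every $i$ with $\sigma_{i+1}\le\bar\sigma$,*
$$S(\sigma_i-\delta_i/2)\subseteq\Omega_i\subseteq S(\sigma_i+\delta_i/2),\tag{17}$$
*and on $S(\sigma_{i+1})$,*
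$$|\mu_i-\mu^*|\le s\,\omega_i(s),\tag{18}$$
$$0\le V_i-V^*\le M\omega_i(s)^2\,V^*.\tag{19}$$

*Proof.* By (15), $\lambda\delta_i\le1/4$ and $\lambda\ge28M^2/\theta$. Therefore
$$\omega_i(\sigma_{i+1})\le\frac1{8M},\qquad M\int_0^\xi\omega_i\le\frac{\delta_i}4e^{\lambda(\xi-\sigma_i)}.\tag{20}$$

*Initial step.* By (16), Lemma 4(a), and $[\mu_0-\mu^*]_{X_c}\le2L$,
$$|\mu_0-\mu^*|\le s\big(\delta_0e^{-\lambda\sigma_0}+M(s-\sigma_0+\delta_0)_+\big)\quad\text{on }S(\sigma_1).$$
The second term in the parentheses is at most $2M\delta_0$, and it vanishes unless $e^{\lambda(s-\sigma_0)}\ge e^{-1/4}>1/2$. So the parentheses are at most $(1+4M)\delta_0e^{\lambda(s-\sigma_0)}\le\omega_0(s)$. This is (18) for $i=0$.

*The region.* Assume (18) at step $i$ and, if $i\ge1$, (17) at step $i-1$. Lemma 4(b) with $\sigma=\sigma_{i+1}$, together with (20), gives (19) and
$$|\sqrt{W_i}-s|\le\delta_i/2\quad\text{on }S(\sigma_{i+1}).\tag{21}$$
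The increments are nonincreasing, so $\Omega_{i-1}\subseteq S(\sigma_i-\delta_i/2)$. By (21), $W_i\le\sigma_i^2$ on the latter set. Hence $c_i=\sigma_i^2$, and the first inclusion in (17) holds.

By (21) again, $s\le\sigma_i+\delta_i/2$ on $\Omega_i\cap S(\sigma_{i+1})$. Suppose that some point of $\Omega_i$ were outside $S(\sigma_{i+1})$. Its trajectory under $\mu_i$ stays in $\Omega_i$ and tends to zero, so it would cross the boundary of $S(\sigma_{i+1})$. There $s=\sigma_{i+1}>\sigma_i+\delta_i/2$, a contradiction. This proves (17).

*The next policy.* Let $\sigma_{i+2}\le\bar\sigma$. Lemma 4(c) and (20) give
$$|\tilde\mu_i-\mu^*|\le s\Big(\frac{\delta_i}4e^{\lambda(s-\sigma_i)}+M\big(s-\sigma_i+\tfrac12\delta_i\big)_+\Big)\quad\text{on }S(\sigma_{i+2}).$$
The first term in the parentheses is at most $\frac12\delta_ie^{\lambda(s-\sigma_{i+1})}$. The second is at most $3M\delta_i$, and it vanishes unless $e^{\lambda(s-\sigma_{i+1})}\ge e^{-3/8}>1/2$. Their sum is therefore at most
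$$7M\delta_i\,e^{\lambda(s-\sigma_{i+1})}\le\omega_{i+1}(s).$$
With (18) and (20), this gives $|\tilde\mu_i-\mu_i|\le s/(4M)$ on $\Omega_i$. Lemma 4(d) yields $\mu_{i+1}=\tilde\mu_i$, so (18) holds at step $i+1$. ∎

### 4.3. Determination of $L_i$ and $\sigma_i$

On a fixed target region, any geometric rate can be prescribed.

**Corollary 1.** *In the setting of Theorem 2, let $\theta<1$ and*
$$0<\Delta\le\min\Big\{\frac{\theta}{112M^2},\frac{(1-\theta)\bar\sigma}2\Big\},\qquad\sigma_0=\Delta,\qquad\delta_i=\min\{\Delta,(1-\theta)(\bar\sigma-\sigma_i)\}.$$
*Then $\bigcup_i\Omega_i=\{s<\bar\sigma\}$, and*
$$\max_{\Omega_i}|\mu_i-\mu^*|=O(\theta^i),\qquad\max_{\Omega_i}(V_i-V^*)=O(\theta^{2i}).$$

*Proof.* We have $\delta_0=\Delta$ and $\bar\sigma-\sigma_{i+1}\ge\theta(\bar\sigma-\sigma_i)$, with equality for all large $i$. So (15) holds, $\sigma_i\uparrow\bar\sigma$, and $\delta_i=O(\theta^i)$. Apply (17)–(19). ∎

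The main theorem treats the entire region of attraction. Its first part uses one run with problem-dependent parameters. Its second part uses parameters that involve no constants of the problem.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\mu_0=Kx$.*

1. *There are sequences $L_i$ and $\sigma_i$ for which*
$$\Omega_0\subseteq\Omega_1\subseteq\cdots,\qquad\bigcup_i\Omega_i=R_A(\mu^*),$$
*and $V_i\to V^*$ and $\mu_i\to\mu^*$ uniformly on compact subsets of $R_A(\mu^*)$. On each $\Omega_j$, the sequence $(V_i)_{i\ge j}$ is nonincreasing.*

2. *For $0<\delta\le1/e$, take $L_i=(\ln(1/\delta))^{1/3}$ and $\sigma_i=(i+1)\delta$. For every nonempty compact $Y\subset R_A(\mu^*)$ there is $\delta_Y>0$ such that, whenever $\delta\le\delta_Y$ and $i\ge(2+\max_Ys)/\delta$,*
$$Y\subseteq\Omega_i\quad\text{and}\quad V^*\le V_i\le(1+e^{-1/\delta})V^*\ \text{ on }Y.$$

*Proof.* (1) We proceed in stages $k=1,2,\dots$. In stage $k$, take $\bar\sigma=k$, $\theta=1/2$, and a constant $L^{(k)}\ge L^*(k)+1$, chosen nondecreasing in $k$. Let $M_k$ be the corresponding constant of Lemma 4, and use
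$$\Delta_k=\frac1{224\,kM_k^2},\qquad\delta_i=\min\{\Delta_k,(k-\sigma_i)/2\}.$$
These increments satisfy (15), as in Corollary 1. Stage 1 starts with $\sigma_0=\Delta_1$, so Theorem 2 applies to it.

Suppose that Theorem 2 applies to stage $k$. If that stage ran forever, we would have $\sigma_i\uparrow k$ and $\omega_i(\sigma_i)\to0$. So there is an index $N$, later than the start of the stage, with $k-\frac12\le\sigma_N<k$ and
$$|\mu_N-\mu^*|\le\Delta_{k+1}e^{-k/(4\Delta_{k+1})}\,s\quad\text{on }S(\sigma_N).$$
Start stage $k+1$ at this index. Its first increment is $\Delta_{k+1}\le\sigma_N$, so (16) holds. The proof of Theorem 2 gives $c_N=\sigma_N^2$, so the continued run coincides with a fresh run from $(\mu_N,\sigma_N)$. Thus Theorem 2 applies to stage $k+1$.

We now have $\sigma_i\to\infty$, and (17) gives $\bigcup_i\Omega_i=R_A(\mu^*)$. During stage $k$, $\omega_i(\sigma_i)\le1/(16kM_k)$. Hence $|\mu_i-\mu^*|\le s/k$ and $V_i-V^*\le V^*/k$ on $S(\sigma_i)$, which proves convergence. The monotonicity statements follow from Theorem 1.

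(2) Put $\sigma_Y=\max_Ys$, $\bar\sigma=\sigma_Y+3$ and $\theta=1$. As $\delta\to0$, we have $L=(\ln(1/\delta))^{1/3}\to\infty$ and
$$\delta M^2=\delta\exp\big(2C_*(\ln(1/\delta))^{2/3}\big)\to0.$$
So Theorem 2 applies for all small $\delta$.

Let $N$ be the first index with $\sigma_N\ge\sigma_Y+2$. Then $N\le(\sigma_Y+2)/\delta$ and $\sigma_{N+1}\le\bar\sigma$. By (17), $Y\subseteq\Omega_N$. By (19) and (15), on $Y$,
$$V_N-V^*\le49M^3\delta^2e^{-1/\delta}V^*\le e^{-1/\delta}V^*.$$
Theorem 1 preserves both conclusions for all $i\ge N$, even after $\sigma_i$ exceeds $\bar\sigma$. ∎

With $\delta=1/\ln(1/\varepsilon)$ and $\varepsilon$ small, part 2 gives relative error $\varepsilon$ on $Y$ after $(2+\max_Ys)\ln(1/\varepsilon)$ iterations. The region $R_A(\mu^*)$ is maximal in the following sense.

**Proposition 2.** *Let Assumptions 1 and 2 hold. Suppose that controls $u^j$ steer $x$ to the origin within one compact set $Y\subset\mathcal D$, and that their costs tend to $V^*(x)$. Then $x\in R_A(\mu^*)$.*

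*Proof.* By (4), $v^j=u^j-\mu^*(x^j)\to0$ in $L^2$. The trajectories solve $\dot x^j=(f+g\mu^*)(x^j)+g(x^j)v^j$, and $f+g\mu^*$ is Lipschitz on $Y$. By Gronwall's inequality they converge on bounded time intervals to a trajectory of $\mu^*$ in $Y$. By (3) its cost is at most $V^*(x)$. Lemmas 1 and 3(a) show that it tends to zero. ∎

**Remark 2.** Under these assumptions, suppose that the values of the update (6) converge to $V^*$ on $\hat\Omega$. Proposition 2 then shows that $\hat\Omega$ is a compact subset of $R_A(\mu^*)$. The regions of Theorem 3(1) therefore contain it after finitely many steps.

## 5. Examples

### 5.1. Collapse of the shrinking update

**Proposition 3.** *For the system $\dot x=-x+u$ on $\mathbb R$, there are a positive definite $Q\in\mathcal C^\infty$ and a policy $\mu_0\in\mathcal C^\infty$ with the following properties.*

1. *$V^*$ and all classical PI iterates are smooth on $\mathbb R$, all the policies are globally exponentially stabilizing, and $|\mu_i-\mu^*|\le8\cdot2^{-2^i}|x|$.*
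2. *For $\Omega_0=[-1,1]$, every choice of levels in (6) gives $\hat\Omega=\{0\}$.*

*Proof.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $j\ge0$ put $p_j=100^{-j}$, $z_j=(-1)^jp_j$ and $N_j=2^{(j+2)^2}$. Define
$$\varphi(x)=\sum_{j\ge0}\frac{\chi(x/z_{j+2})}{N_j},\qquad a(x)=\frac1{20}\sum_{j\ge1}2^{-N_j}p_j^2\,\chi(|x|/p_j),\qquad b=\tfrac12e^{-\varphi}.$$
Both series converge uniformly with all their derivatives, and $0<a(x)\le1$ for $x\ne0$. Let $Q=a(a+2)x^2$. Then $(V^*)'=2ax$ and $\mu^*=-ax$.

For $\mu_i=-k_i(x)x$ with $k_i>0$, classical PI gives
$$V_i(x)=\int_0^x2\xi\,k_{i+1}(\xi)\,d\xi,\qquad k_{i+1}=\frac{a(a+2)+k_i^2}{2(1+k_i)}.$$
This recursion squares the ratio $(k_i-a)/(k_i+a+2)$. Choose $k_0$ so that the ratio equals $b$. Then
$$k_i=a+2(1+a)\frac{b^{2^i}}{1-b^{2^i}},\qquad2b^{2^i}\le k_i-a\le8b^{2^i}.$$
This proves part 1.

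For $j\ge1$, let $i_j$ be the index with $2^{i_j+1}=N_j$. Between $0$ and $z_j$ we have $\varphi\le2/N_j$, so
$$V_{i_j}(z_j)\ge2e^{-2}\,2^{-N_j}p_j^2>0.27\cdot2^{-N_j}p_j^2.$$
Between $0$ and $z_{j-1}$ we have $a\le2^{-N_j}p_j^2/10$, and $\varphi\ge1/N_{j-1}$ wherever $|x|\ge2p_{j+1}$. Since $N_j/N_{j-1}=8\cdot4^j$,
$$V_{i_j}(z_{j-1})\le2^{-N_j}\big(\tfrac1{10}p_j^2+32p_{j+1}^2+8e^{-8\cdot4^j}\big)<0.21\cdot2^{-N_j}p_j^2.$$
Thus $V_{i_j}(z_{j-1})<V_{i_j}(z_j)$.

Each $V_i$ increases with $|x|$ on either side of the origin, so the regions are nested intervals. Suppose that $\Omega_{i_j}$ has an endpoint between $0$ and $z_{j-1}$, as is true for $j=1$. Then $c_{i_j}\le V_{i_j}(z_{j-1})<V_{i_j}(z_j)$, so all later regions have an endpoint between $0$ and $z_j$. By induction this holds for every $j$. The points $z_j$ alternate in sign and tend to zero, which proves part 2. ∎

Here $Q''(0)=0$. The standing assumptions of [4] allow this, whereas Assumption 1 excludes it. The example shows that the limit set of (6) can be trivial even when the policies converge doubly exponentially.

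### 5.2. A two-dimensional system

Consider the test problem of [4, 16] on $\mathcal D=\mathbb R^2$:
$$\dot x_1=-x_1+x_2,\qquad\dot x_2=-\tfrac12(x_1+x_2)+\tfrac12x_2\sin^2x_1+u\sin x_1,\qquad Q=|x|^2.$$
Here $A$ is Hurwitz, $B=0$ and $K=0$. The solution is $V^*=\frac12x_1^2+x_2^2$ with $\mu^*=-x_2\sin x_1$, so both assumptions hold and $R_A(\mu^*)=\mathbb R^2$.

Since $|\nabla\mu^*|\le|x|$, (1) gives $\mu^*\in\mathcal P_1$. We may thus take $L^*=1$ for every $\bar\sigma$. With $\mu_0=0$, $L_i=2$, and the levels constructed in Theorem 3(1), the regions increase to the whole plane and the iterates converge locally uniformly to $(V^*,\mu^*)$. The regions computed in [4] remain inside the initial square $[-1,1]^2$.

## 6. Conclusions

Clipping and extending the improved policy lets the invariant regions of PI grow while the value functions decrease. Under Assumptions 1 and 2, and with suitable parameters, the method converges on the whole region of attraction of the optimal feedback. It needs no continuity of the PI operator and no regularity hypothesis on the iterates or their limit.

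The analysis assumes exact policy evaluation, and its constants are conservative. It does not cover discontinuous optimal feedbacks or costs that are degenerate at the origin, and it does not identify the limit of unmodified PI.
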